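\documentclass{article}
\usepackage{algorithm}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Br}{\mathcal{D}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\sh}{\mathrm{sh}}

\title{The exact worst-case constant of the cyclic block coordinate descent method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cyclic block coordinate descent (BCD) on convex functions whose gradient is Lipschitz continuous on each of $p$ blocks. For every fixed $p\ge5$ we find the exact constant in its $O(1/N)$ rate. With the standard stepsizes, the worst-case error after $N$ cycles is $(C_p+o(1))R^2/N$, where $R$ is the scaled radius of the initial level set and
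\[
C_p=\frac{1}{2c^2(1+c)^{1+c}(1-c)^{1-c}},\qquad c=\sin\frac{\pi}{p}.
\]
This solves, to leading order in $N$, the Performance Estimation Problem (PEP) posed by Shi and Liu~\cite{shi}, and replaces the incorrect constant $1/4$ stated there. For $p\ge60$ we also obtain the exact constant on an interval of shorter stepsizes, and we identify the best constant stepsizes. They give the constant $0.4708\ldots\cot(\pi/p)$.
\end{abstract}

\section{Introduction and problem statement}

The subject of this paper is the worst-case behaviour of block coordinate descent (BCD) on the problem
\begin{equation}\label{eq:problem}
f_*=\min_{x\in\R^D}f(x),
\end{equation}
with $f$ convex and differentiable. We make two standing assumptions.
\begin{itemize}
\item The identity matrix is split into column blocks $[\mathbf U_1,\dots,\mathbf U_p]$, $\mathbf U_i\in\R^{D\times D_i}$, and the partial gradients $\nabla_if=\mathbf U_i^\top\nabla f$ satisfy
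\[
\|\nabla_if(x+\mathbf U_iv)-\nabla_if(x)\|\le L_i\|v\|\qquad(x\in\R^D,\ v\in\R^{D_i}).
\]
This class is written $\mathcal F_{\mathbf L,\mathbf U}(\R^D)$. Neither the $L_i>0$ nor the $D_i$ need be equal.
\item The set $X_*(f)$ of minimizers is nonempty and bounded.
\end{itemize}

BCD changes one block at a time, which makes it attractive when $D$ is large. Random choices of the block are well understood; see~\cite{nesterov} for independent sampling and~\cite{lisun} for random permutations. We consider the cyclic order. The stepsize factor $h\in(0,2)$ below equals $1$ in the standard method.

\begin{algorithm}[H]
\caption{Cyclic BCD with stepsize factor $h$}\label{alg:bcd}
\textbf{Input}: $x_0\in\R^D$.

1: \textbf{for} $k=0,\dots,N-1$, put $x_k^0=x_k$ and compute
\[
x_k^i=x_k^{i-1}-\frac{h}{L_i}\mathbf U_i\nabla_if(x_k^{i-1})\quad(i=1,\dots,p),\qquad x_{k+1}=x_k^p .
\]
\textbf{Output}: $x_N$.
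\end{algorithm}

Errors are measured against the scaled radius of the initial level set,
\begin{equation}\label{eq:R}
R^2=\max\Big\{\sum_{i=1}^pL_i\|\mathbf U_i^\top(x-x_*)\|^2:\ f(x)\le f(x_0),\ x_*\in X_*(f)\Big\}.
\end{equation}
If all $L_i$ equal $L_c$, this is the quantity $L_cR^2(x_0)$ of~\cite{shi}. For $h=1$, the analysis of Beck and Tetruashvili~\cite{beck} gives
\begin{equation}\label{eq:beck}
f(x_N)-f_*\le\frac{4(1+p^3)R^2}{N+8/p}.
\end{equation}
Sun and Hong~\cite{sunhong} treated twice differentiable functions with scalar blocks, and also quadratics with a logarithmic loss. In these cases they lowered $p^3$ to the order $p^2$, and to the order $p$ for $h=1/p$. Sun and Ye~\cite{sunye} showed with strongly convex quadratics that a factor of order $p^2$ does occur for $h=1$.

The Performance Estimation Problem (PEP) of Drori and Teboulle~\cite{drori} asks for the worst case itself. For Algorithm~\ref{alg:bcd} it reads
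\begin{equation}\label{P}\tag{P}
W_p(h,N)=\sup\Big\{\frac{f(x_N)-f_*}{R^2}:\ D_1,\dots,D_p\ge1,\ f\in\mathcal F_{\mathbf L,\mathbf U}(\R^D),\ x_0\notin X_*(f)\Big\}.
\end{equation}
Shi and Liu~\cite[Theorem 3.1]{shi} applied this approach to BCD. For equal $L_i$ and equal $D_i$ they stated that
\begin{equation}\label{eq:shi}
f(x_N)-f_*\le\frac{pR^2}{4(N+1)p+2}.
\end{equation}
Kamri, Glineur, Hendrickx and Necoara~\cite{kamri25} pointed out that this is false. Their work, like~\cite{kamri22,abbas}, bounds the worst case numerically by semidefinite relaxations for given $p$ and $N$. We know of no published result that determines $\lim_NN\,W_p(h,N)$ for any $p\ge2$.

We compute this limit. Put
\begin{equation}\label{eq:const}
\alpha=\frac1h-\frac12,\qquad b=\frac12\cot\frac\pi p,\qquad \omega=\sqrt{\alpha^2+b^2},\qquad c=\frac\alpha\omega,\qquad \gamma=\frac\alpha b,\qquad T=\frac{\omega^2}{\alpha},
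\end{equation}
and
\begin{equation}\label{eq:C}
C(\alpha,b)=\frac{T}{(1+c)^{1+c}(1-c)^{1-c}} .
\end{equation}
Call $(p,h)$ \emph{admissible} if
\[
\text{(a)}\ \ p\ge5\text{ and }h=1,\qquad\text{or}\qquad
\text{(b)}\ \ p\ge60\text{ and }\frac{2}{1+1.9\cot(\pi/p)}\le h\le1 .
\]
Theorems~\ref{thm:upper} and~\ref{thm:lower} show that $N\,W_p(h,N)\to C(\alpha,b)$ for every admissible pair.

\subsection{Lemmas}

Rescaling block $i$ by $\sqrt{L_i}$ preserves the algorithm and~\eqref{eq:R}, so we take $L_i=1$ in all proofs. We write $\Pi_i=\mathbf U_i\mathbf U_i^\top$, with $i$ read modulo $p$, and
\[
\Br(x,y)=f(x)-f(y)-\ve{\nabla f(y)}{x-y}.
\]

\begin{lemma}\label{lem:points}
For all points $x,y,z$ and all blocks $i,j$,
\begin{align}
\Br(x,y)&\ge\tfrac12\|\Pi_i(\nabla f(y)-\nabla f(x))\|^2,\label{eq:two}\\
\Br(x,y)+\Br(x,z)&\ge\tfrac14\|\Pi_i(\nabla f(y)+\nabla f(z)-2\nabla f(x))\|^2+\tfrac14\|\Pi_j(\nabla f(z)-\nabla f(y))\|^2.\label{eq:three}
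\end{align}
In particular $\nabla f$ is $p$-Lipschitz.
\end{lemma}

Inequality~\eqref{eq:two} is the basis of~\cite{shi,kamri25}. Three-point refinements such as~\eqref{eq:three} are due to Rubbens, Hendrickx and Taylor~\cite{rubbens}.

Next we number the individual steps by $y_{kp+i}=x_k^i$, and set
\[
g_l=\nabla f(y_l),\qquad \delta_k=f(x_k)-f_*,\qquad \Phi_k=\delta_k-\delta_{k+1},\qquad \bar g_k=\frac1p\sum_{l=kp}^{kp+p-1}g_l .
\]
The letter $K$ denotes constants that depend only on $p$ and $h$. The following coarse estimates are in the spirit of~\cite{beck}.

\begin{lemma}\label{lem:coarse}
\begin{itemize}
\item[(i)] If $kp\le l\le(k+1)p$, then $\|y_l-x_k\|^2\le\Phi_k/\alpha$ and $\|g_l\|^2\le K\Phi_k$.
\item[(ii)] $f(x)\ge f(x_k)+\ve{\bar g_k}{x-x_k}-K\Phi_k$ for all $x$.
\item[(iii)] $\delta_k\le KR^2/k$ for $k\ge1$.
\end{itemize}
\end{lemma}

Appendix~\ref{app:lemmas} proves both lemmas. The lower bound also uses the following extension theorem. For finite sets it is the interpolation theorem of~\cite{taylor}.

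\begin{lemma}[{\cite[Theorem 2.4]{azagra}}]\label{lem:ext}
Let $Z\subset\R^d$, $F:Z\to\R$, $G:Z\to\R^d$ and $L>0$ satisfy
\[
F(z')-F(z)-\ve{G(z)}{z'-z}\ge\tfrac1{2L}\|G(z')-G(z)\|^2\qquad(z,z'\in Z).
\]
Then $F$ extends to a convex function on $\R^d$ whose gradient is $L$-Lipschitz and equals $G$ on $Z$.
\end{lemma}

\section{Relaxation of the PEP}\label{sec:relax}

Let $(p,h)$ be admissible. We reduce the constraints of~\eqref{P} to one inequality per cycle: up to telescoping terms, $\|\bar g_k\|^2\le T\Phi_k$. The multipliers are chosen so that nothing is lost when each partial gradient runs around a regular $p$-gon once per cycle.

For step $l$ define
\[
s_l=y_l-y_{l-1}=-h\Pi_lg_{l-1},\qquad a_l=\Br(y_l,y_{l-1}),\qquad e_l=\tfrac12\|s_l\|^2-a_l,\qquad v_l(r)=\Pi_l(g_{l-1+r}-g_{l-1}).
\]
Block smoothness gives $e_l\ge0$, and
\begin{equation}\label{eq:decrease}
f(y_{l-1})-f(y_l)=\alpha\|s_l\|^2+e_l .
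\end{equation}

Let $\Phi_k^*=\sum_{|j-k|\le3}\Phi_j$, and consider only $l\ge4p$. We write $q_l\simeq q_l'$ if $q_l-q_l'=\psi_l-\psi_{l-1}$ with $|\psi_l|\le K\Phi^*_{\lfloor l/p\rfloor}$. For vectors the requirement is $\|\psi_l\|^2\le K\Phi^*_{\lfloor l/p\rfloor}$. We write $q_l\lesssim q_l'$ if $q_l\le q_l''\simeq q_l'$ for some $q_l''$. By Lemma~\ref{lem:coarse}(i), shifting the index of any of the terms below by at most $p$ preserves it up to $\simeq$. We omit the index $l$ where possible.

Expanding function values along the steps, and then shifting each summand, gives for $1\le r\le p-1$
\begin{align}
\Br(y_{l-1},y_{l-1+r})&=\sum_{j=l}^{l+r-1}\big(\ve{v_j(l+r-j)}{s_j}-a_j\big)\simeq\sum_{q=1}^r\ve{v(q)}{s}-ra,\label{eq:fwd}\\
\Br(y_{l-1},y_{l-1-r})&=\sum_{j=l-r}^{l-1}\big(a_j-\ve{v_j(l-r-j)}{s_j}\big)\simeq ra-\sum_{q=1}^{r-1}\ve{v(-q)}{s}.\label{eq:bwd}
\end{align}
By~\eqref{eq:two}, the left sides are at least $\frac12\|v(r)\|^2$ and $\frac12\|v(-r)\|^2$, respectively.

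\paragraph{A window of gradients.}
Put $\theta=\pi/p$, $M=\lfloor p/2\rfloor+1$ and
\[
\tau_r=\cot r\theta\quad(1\le r\le p-1),\qquad
\mu_r=\tau_{r-1}-\tau_r=\frac{\sin\theta}{\sin r\theta\,\sin(r-1)\theta}\quad(2\le r\le p-1).
\]
Note that $\mu_r\le\mu_{r-1}$ for $3\le r\le M$. Admissibility gives $\tan\theta\le\gamma\le\tau_1$, so $\tau_{p-1}\le-\gamma\le\tau_M$. Hence there are $n\in\{M,\dots,p-1\}$ and $\kappa\in(0,1]$ with
\[
-\gamma=\kappa\tau_n+(1-\kappa)\tau_{n-1},
\]
and $\kappa=1$ if $n=M$. For $1\le r\le p-1$ let
\[
(V_r,\kappa_r)=\begin{cases}
(v_l(r),\,1),&r<n,\\
(\kappa v_l(n)+(1-\kappa)v_{l+p}(n-p),\,\kappa),&r=n,\\
(v_l(r-p),\,0),&r>n.
\end{cases}
\]
Thus $V_r=v(r)$ and $\kappa_r=1$ for all $r\le M$. Since $\Pi_{l+p}=\Pi_l$, we have $V_r-s/h\simeq\Pi_{l-r}g_{l-1}$ in all three cases. Therefore
\begin{equation}\label{eq:u}
u_l:=\frac1p\sum_{r=1}^{p-1}V_r-\frac sh\simeq\frac1p\,g_{l-1}.
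\end{equation}
The vector $u_l$ lies in the block updated at step $l$.

\paragraph{The constraints that we keep.}
Define
\[
S_r=\sum_{q=1}^r\ve{V_q}{s}-ra,\qquad \Xi=S_{p-1}-a,\qquad \sigma_r=S_r-(1-\kappa_r)\Xi-\tfrac12\|V_r\|^2 .
\]
We claim that
\begin{equation}\label{eq:sigma}
0\lesssim\sigma_r\qquad(2\le r\le p-1).
\end{equation}
For $r<n$ this follows from~\eqref{eq:fwd}. For $r\ge n$, the quantity $S_r-\Xi$ is the right side of~\eqref{eq:bwd} with $p-r$ in place of $r$. This settles $r>n$. For $r=n$, put $d=s_l-s_{l+p}$. Then $v_l(n)-v_{l+p}(n-p)=d/h$ and $\ve{d}{s_l}\simeq\frac12\|d\|^2$. Using~\eqref{eq:fwd} at $l$ and~\eqref{eq:bwd} at $l+p$, we get
\[
\tfrac12\|v_l(n)\|^2\lesssim S_n+\frac{1-\kappa}{2h}\|d\|^2,\qquad \tfrac12\|v_{l+p}(n-p)\|^2\lesssim S_n-\Xi .
\]
Their combination with weights $\kappa$ and $1-\kappa$ is
\[
\frac{\kappa(1-\kappa)}2\Big(\frac1{h^2}-\frac1h\Big)\|d\|^2\lesssim\sigma_n .
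\]
Since $h\le1$, this proves~\eqref{eq:sigma}.

Three more constraints control $\eta=V_1-s$:
\begin{align}
\ve{\eta}{s}&\le-e,\label{eq:eta0}\\
-\ve{\eta}{V_r-s}+\tfrac12\|\eta\|^2&\lesssim\sigma_r-e&&(2\le r\le M),\label{eq:eta-}\\
\ve{\eta}{V_r-s}+\tfrac12\|\eta\|^2&\lesssim\sigma_r+\sigma_{r-1}+3e&&(3\le r\le M).\label{eq:eta+}
\end{align}
To obtain them, apply~\eqref{eq:two} in block $l$ to $(y_l,y_{l-1})$ and to $(y_l,y_{l-1+r})$. Then apply~\eqref{eq:three} to $(y_{l-1},y_l,y_{l-1+r})$ with $i=l$ and $j=l+1$. With~\eqref{eq:fwd} this gives
\[
\tfrac12\|V_1\|^2\le a,\qquad \tfrac12\|V_r-V_1\|^2\lesssim S_{r-1},\qquad \tfrac12\|V_1+V_r\|^2+\tfrac12\|V_{r-1}\|^2\lesssim2S_1+2S_r .
\]
Now substitute $V_1=s+\eta$, $a=\frac12\|s\|^2-e$ and $S_r=S_{r-1}+\ve{V_r}{s}-a$.

\paragraph{The Lagrangian.}
We give~\eqref{eq:sigma} the multiplier $\mu_r$. Unmarked sums run over $2\le r\le p-1$. Appendix~\ref{app:mult} shows that
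\begin{equation}\label{eq:trig}
\sum\frac1{\mu_r}=pb,\qquad\sum\frac{\tau_{r-1}}{\mu_r}=\frac p2-1,\qquad\sum\frac{\tau_{r-1}^2}{\mu_r}=pb-\tau_1 .
\end{equation}
We also have $\sum_{r\ge q}\mu_r=\tau_{q-1}+\tau_1$, $\sum\mu_r(1-\kappa_r)=\tau_1-\gamma$ and $\sum\tau_{r-1}=\tau_1$. Hence
\[
\sum\mu_r\big(S_r-(1-\kappa_r)\Xi\big)=(\tau_1+\gamma)\ve{V_1}{s}+\sum(\tau_{r-1}+\gamma)\ve{V_r}{s}-(\tau_1+p\gamma)a .
\]
Put $Z_r=V_r-(\tau_{r-1}+\gamma)s/\mu_r$. Completing the squares and using~\eqref{eq:trig}, we obtain the identities
\begin{align}
\sum\mu_r\big(\sigma_r+\tfrac12\|Z_r\|^2\big)&=\frac{p\omega^2}{2b}\|s\|^2+(\tau_1+p\gamma)e+(\tau_1+\gamma)\ve{\eta}{s},\label{eq:lagr}\\
pu&=\eta+\sum Z_r.\label{eq:pu}
\end{align}

It remains to distribute $\eta$ among the $Z_r$. Take $j=1$ in case (a) and $j=8$ in case (b), and let
\[
I^-=\{2,\dots,j\},\qquad I^+=\{M,M-2,\dots,M-2j+2\}.
\]
The sets $I^-$, $I^+$ and $I^+-1$ are disjoint subsets of $\{2,\dots,M\}$. Let $\beta_r=\pm1$ on $I^\pm$ and $\beta_r=0$ elsewhere, so that $\sum\beta_r=1$. By~\eqref{eq:pu} and the Cauchy--Schwarz inequality,
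\begin{align*}
\frac p{2b}\|u\|^2&\le\sum\frac{\mu_r}2\|Z_r+\beta_r\eta\|^2\\
&=\sum\frac{\mu_r}2\|Z_r\|^2+\sum\mu_r\Big(\beta_r\ve{\eta}{V_r-s}+\frac{\beta_r^2}2\|\eta\|^2\Big)-\Big(\gamma+\sum\beta_r\tau_r\Big)\ve{\eta}{s}.
\end{align*}
By~\eqref{eq:sigma}, \eqref{eq:eta-}, \eqref{eq:eta+} and $\mu_r\le\mu_{r-1}$ on $I^+$, the middle sum is
\[
\lesssim\sum\mu_r\sigma_r+\Big(3\sum_{I^+}\mu_r-\sum_{I^-}\mu_r\Big)e .
\]
Now insert~\eqref{eq:lagr}. The coefficient of $\ve{\eta}{s}$ becomes $\sum_{r=1}^j\tau_r-\sum_{I^+}\tau_r\ge0$, so~\eqref{eq:eta0} applies. The result is
\[
\|u\|^2\lesssim\omega^2\|s\|^2+2\Big(\alpha+\frac{b\Gamma}p\Big)e,\qquad
\Gamma=\sum_{I^+}(\tau_r+3\mu_r)-\sum_{I^-}\tau_{r-1}.
\]
Appendix~\ref{app:mult} verifies that
\begin{equation}\label{eq:Gamma}
\frac\Gamma p\le\frac{1-\gamma^2}{2\gamma},
\end{equation}
which says that the coefficient of $e$ is at most $T$. Since $\omega^2=T\alpha$, equation~\eqref{eq:decrease} gives
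\[
\|u_l\|^2\lesssim T\big(f(y_{l-1})-f(y_l)\big).
\]
The $p$ vectors $u_l$ of cycle $k$ are orthogonal. Call their sum $\hat g_k$. Summing the last inequality and~\eqref{eq:u} over the cycle proves the following.

\begin{lemma}\label{lem:cycle}
Let $(p,h)$ be admissible. For $k\ge4$ there are vectors $\hat g_k,\zeta_k$ and numbers $\psi_k$ such that
\[
\bar g_k=\hat g_k+\zeta_{k+1}-\zeta_k,\qquad\|\hat g_k\|^2\le T\Phi_k+\psi_{k+1}-\psi_k,\qquad\|\zeta_k\|^2+|\psi_k|\le K\Phi_k^* .
\]
\end{lemma}

\section{Exact bound of BCD}\label{sec:bound}

Using Lemma~\ref{lem:cycle} only with $\|x_k-x_*\|\le R$ would lead to the constant $T$. To reach $C(\alpha,b)<T$ we also follow the change of this distance.

Let $t_0=b^2/\alpha=T-\alpha$ and $A_*=\big(\frac{1-c}{1+c}\big)^c$. On $[0,T]$ define the multipliers
\begin{gather*}
\lambda(t)=\min\{\alpha,T-t\},\qquad
A(t)=\begin{cases}A_*t^2/t_0^2,&t\le t_0,\\[2pt] \big(\frac{\omega-\lambda}{\omega+\lambda}\big)^c,&t\ge t_0,\end{cases}\\
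w=\frac{\alpha A}{(\alpha-\lambda)^2+b^2},\qquad q=\frac{A'}{2w}\quad(t>0),\qquad B=\frac{\lambda A'}2 .
\end{gather*}
On $[t_0,T]$ we have $A'=2\alpha A/(\omega^2-\lambda^2)$. Thus $A'$ is continuous at $t_0$ and Lipschitz on $[0,T]$. Also $A(0)=0$ and $A(T)=1$. Direct substitution gives
\begin{equation}\label{eq:mult}
w\Big(T-2\lambda+\frac{\lambda^2}\alpha\Big)=A,\qquad
\nu:=B'+wq^2=\begin{cases}A_*T/t_0^2,&t<t_0,\\0,&t>t_0,\end{cases}\qquad
T\int_0^T\nu=C(\alpha,b).
\end{equation}

Normalize $x_*=0$, $f_*=0$ and $R=1$, so that $\rho_k:=\|x_k\|^2\le1$. Fix integers $8\le n_0\le N_0$, and renumber the cycles so that $x_{n_0}$ becomes $x_0$. By Lemma~\ref{lem:coarse}(iii), $\delta_{-4}\le\Delta:=K/n_0$, where we take $K\ge1$. Let $m=\lceil\sqrt{N_0}\rceil$. By the pigeonhole principle there is $N\in[N_0,N_0+m]$ with
\begin{equation}\label{eq:end}
\Phi^*_{N+1}\le7\Delta/m .
\end{equation}
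Put $\epsilon=T/N$. A subscript $k$ on a multiplier means its value at $t=k\epsilon$. For $1\le k\le N$ let
\[
d_k=\frac{x_{k+m}-x_k}m,\qquad\bar\Phi_k=\frac{\delta_k-\delta_{k+m}}m,\qquad\xi_k=\epsilon q_kx_k-\lambda_kd_k .
\]
Lemma~\ref{lem:coarse}(i) gives $\|d_k\|^2\le\bar\Phi_k/\alpha$. We have
\begin{align*}
2\ve{\bar g_k}{\xi_k}&\ge2\epsilon q_k\delta_k+2\lambda_k\bar\Phi_k-K(\epsilon q_k+1/m)\Phi_k,\\
2\ve{\bar g_k}{\xi_k}&\le T\Phi_k+\|\xi_k\|^2+\psi_{k+1}-\psi_k+2\ve{\zeta_{k+1}-\zeta_k}{\xi_k},\\
\|\xi_k\|^2&\le\epsilon^2q_k^2\rho_k-\epsilon q_k\lambda_k\frac{\rho_{k+m}-\rho_k}m+(\lambda_k^2+m\epsilon q_k\lambda_k)\frac{\bar\Phi_k}\alpha .
\end{align*}
The first line is Lemma~\ref{lem:coarse}(ii) at $x=0$ and at $x=x_{k+m}$. The second is Lemma~\ref{lem:cycle}. The third follows by expanding the square. Combine them, multiply by $w_k$ and use~\eqref{eq:mult}:
\begin{equation}\label{eq:one}
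\epsilon A_k'\delta_k-A_k\Phi_k\le\epsilon^2w_kq_k^2\rho_k-\epsilon B_k\frac{\rho_{k+m}-\rho_k}m+E_k ,
\end{equation}
where
\[
E_k=\frac Km(\Phi_k+\bar\Phi_k)+w_k\Big(2\lambda_k-\frac{\lambda_k^2}\alpha\Big)(\Phi_k-\bar\Phi_k)+w_k(\psi_{k+1}-\psi_k)+2\ve{\zeta_{k+1}-\zeta_k}{w_k\xi_k}.
\]

Sum~\eqref{eq:one} over $1\le k\le N$. Since $|\epsilon A_k'-(A_k-A_{k-1})|\le K\epsilon^2$, the left side is at least $\delta_{N+1}-K\Delta/N$. On the right, extend $B$, $wq^2$ and $\nu$ by zero. For $1\le k\le N+m$ the coefficient of $\rho_k$ is
\[
\epsilon^2w_kq_k^2+\epsilon\,\frac{B_k-B_{k-m}}m .
\]
This equals $\epsilon^2\nu_k+O(m\epsilon^3)$, except at $O(m)$ indices near $t=0,t_0,T$, where it is $O(\epsilon^2)$. As $\nu\ge0$ and $0\le\rho_k\le1$, these terms sum to at most $C(\alpha,b)/N+Km\epsilon^2$. Finally, Appendix~\ref{app:rem} shows that $\sum E_k\le K\Delta/m$. In the original numbering we have proved
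\[
\delta_{n_0+N+1}\le\frac{C(\alpha,b)}{N_0}+\frac K{n_0\sqrt{N_0}} .
\]
Given a large total number $N_1$ of cycles, take $n_0=\lceil N_1^{3/4}\rceil$ and $N_0=N_1-3n_0$, and use the monotonicity of $\delta_k$. Bounded $N_1$ are covered by Lemma~\ref{lem:coarse}(iii). This gives our main bound.

\begin{theorem}\label{thm:upper}
Let $(p,h)$ be admissible. There is $K=K(p,h)$ such that, for all block sizes, all $L_1,\dots,L_p$, all $f\in\mathcal F_{\mathbf L,\mathbf U}(\R^D)$ and all $N\ge1$, Algorithm~\ref{alg:bcd} satisfies
\[
f(x_N)-f_*\le\big(C(\alpha,b)+KN^{-1/4}\big)\frac{R^2}N .
\]
\end{theorem}

The constant $C(\alpha,b)$ cannot be lowered. The next theorem, proved in Appendix~\ref{app:lower}, also allows a separate stepsize $h_i/L_i$ in each block.

\begin{theorem}\label{thm:lower}
Let $p\ge3$, $\mathbf h=(h_1,\dots,h_p)\in(0,2)^p$ and $\alpha=\frac1p\sum_ih_i^{-1}-\frac12$. Then
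\[
\liminf_{N\to\infty}N\,W_p(\mathbf h,N)\ge C(\alpha,b),
\]
even if all $L_i$ and all $D_i$ are required to be equal. Consequently
\[
\lim_{N\to\infty}N\,W_p(h,N)=C(\alpha,b)\qquad\text{for every admissible }(p,h).
\]
\end{theorem}

\begin{remark}
For $h=1$ we have $c=\sin(\pi/p)$ and $T=1/(2c^2)$, so $C(\alpha,b)$ is the number $C_p$ of the abstract. It increases with $p$, and $C_3=0.272\ldots>1/4$. Hence~\eqref{eq:shi} fails, under its own hypotheses, for every $p\ge3$.
\end{remark}

The exact formula allows us to optimize the stepsizes.

\begin{corollary}\label{cor:step}
Let $c_*=0.8795\ldots$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:root}
\frac{2c^2-1}{c(1-c^2)}=\ln\frac{1+c}{1-c},
\end{equation}
and let $\gamma_*=c_*/\sqrt{1-c_*^2}=1.848\ldots$. For every $p\ge60$, the quantity $\liminf_NN\,W_p(\mathbf h,N)$ is minimized over $(0,2)^p$ by
\[
h_1=\dots=h_p=h_*:=\frac2{1+\gamma_*\cot(\pi/p)},
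\]
and
\[
\lim_{N\to\infty}N\,W_p(h_*,N)=\frac{\cot(\pi/p)}{2c_*(1+c_*)^{3/2+c_*}(1-c_*)^{3/2-c_*}}=0.4708\ldots\cot\frac\pi p .
\]
\end{corollary}

\begin{proof}
For fixed $b$ we have $C=b\,c^{-1}(1+c)^{-3/2-c}(1-c)^{-3/2+c}$, which tends to infinity as $c\to0$ or $c\to1$. The derivative of $\ln C$ in $c$ is the left side of~\eqref{eq:root} minus the right side. The second derivative is $(1-3c^2+4c^4)/(c^2(1-c^2)^2)>0$. So $c_*$ is the unique minimizer. At $c=0.88$ the two sides of~\eqref{eq:root} are $2.764\ldots$ and $2.751\ldots$. Hence $c_*<0.88$ and $\gamma_*<1.9$. Also $\gamma_*>1$, since~\eqref{eq:root} forces $2c_*^2>1$. Thus $(p,h_*)$ is admissible, and Theorem~\ref{thm:lower} gives both claims.
\end{proof}

\section{Numerical comparison}

The table lists the coefficient of $R^2/N$ for the standard stepsize $h=1$. Its entries are values of the closed formulas, not results of simulations.

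\begin{center}
\begin{tabular}{l|rrrrr}
$p$&5&6&10&20&100\\\hline
Upper bound~\eqref{eq:beck}&504&868&4004&32004&4000004\\
Claim~\eqref{eq:shi}&0.25&0.25&0.25&0.25&0.25\\
Exact constant $C_p$&1.001&1.540&4.752&19.94&506.3
\end{tabular}
\end{center}

For $p=100$, Corollary~\ref{cor:step} gives $h_*\approx0.0334$. This stepsize lowers the exact constant from $506.3$ to $14.98$.

\section{Conclusion}

We have determined the leading term in $N$ of the worst-case error of standard cyclic BCD for each $p\ge5$, and the best constant stepsizes for each $p\ge60$. The exact constant for $p\le4$ and the value of~\eqref{P} at finite $N$ remain open. We have not optimized the threshold $60$ or the remainder in Theorem~\ref{thm:upper}. Our extremal examples use blocks of large dimension, so scalar blocks may have a smaller constant.

\appendix

\section{Proofs of Lemmas~\ref{lem:points} and~\ref{lem:coarse}}\label{app:lemmas}

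If $\varphi$ is $f$ minus an affine function, a unit gradient step in block $i$ shows that
\[
\varphi(x)-\tfrac12\|\Pi_i\nabla\varphi(x)\|^2\ge\inf\varphi .
\]
The choice $\varphi=\Br(\cdot,y)\ge0$ gives~\eqref{eq:two}. For $\varphi=\frac12(\Br(\cdot,y)+\Br(\cdot,z))$, inequality~\eqref{eq:two} in block $j$ gives $\inf\varphi\ge\frac18\|\Pi_j(\nabla f(z)-\nabla f(y))\|^2$, and~\eqref{eq:three} follows. Adding~\eqref{eq:two} for $(x,y)$ and $(y,x)$ and summing over $i$ yields
\[
\|\nabla f(x)-\nabla f(y)\|^2\le p\,\ve{\nabla f(x)-\nabla f(y)}{x-y},
\]
so $\nabla f$ is $p$-Lipschitz.

We turn to Lemma~\ref{lem:coarse}. The steps of one cycle are orthogonal, so by~\eqref{eq:decrease} any two points of cycle $k$ are at distance at most $\sqrt{\Phi_k/\alpha}$. For each step $j$ of the cycle,
\[
\|\Pi_jg_l\|\le\|s_j\|/h+p\|y_l-y_{j-1}\|.
\]
This proves (i). By (i) and convexity, $f(x)\ge f(x_k)+\ve{g_l}{x-x_k}-K\Phi_k$ for each $l$ in the cycle. Averaging gives (ii). Finally, $\delta_k^2\le R^2\|g_{kp}\|^2\le KR^2(\delta_k-\delta_{k+1})$. So $1/\delta_{k+1}-1/\delta_k\ge1/(KR^2)$ whenever $\delta_{k+1}>0$, which gives (iii).

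\section{Verification of the multipliers}\label{app:mult}

We have
\[
\frac1{\mu_r}=\frac{\cos\theta-\cos(2r-1)\theta}{2\sin\theta},\qquad
\frac{\tau_{r-1}}{\mu_r}=\frac{\sin\theta+\sin(2r-1)\theta}{2\sin\theta},\qquad
\frac{1+\tau_{r-1}^2}{\mu_r}=\tau_1+\tau_{r-1}.
\]
Over $1\le r\le p$, the first two right sides sum to $pb$ and $p/2$. Their terms at $r=1,p$ are $0,0$ and $1,0$, respectively. The third sums to $(p-1)\tau_1$ over $2\le r\le p-1$. This proves~\eqref{eq:trig}.

We now check~\eqref{eq:Gamma}. In case (a), $\gamma=\tan\theta$ and the right side equals $\tau_2$. Since $3\le M\le p-2$,
\[
\Gamma=3\tau_{M-1}-2\tau_M\le5\tau_2\le p\tau_2 .
\]

In case (b), $\gamma\le1.9$, so the right side exceeds $-0.69$. Also $\theta\le\pi/60$. From $\cot x\ge1/x-x/2$ on $(0,\pi/2)$ we get
\[
\sum_{I^-}\tau_{r-1}=\sum_{r=1}^7\tau_r\ge\frac{363}{140\pi}\,p-14\theta\ge0.825p-0.74 .
\]
For $0\le i\le7$ we have $\tau_{M-2i}\le\tan2i\theta\le i/7$, by convexity of the tangent. Hence $\sum_{I^+}\tau_r\le4$. Moreover,
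\[
\sum_{I^+}\mu_r\le\tau_{M-15}-\tau_M\le\tan15\theta+\tan\theta\le1.06 .
\]
Altogether $\Gamma\le8-0.825p\le-0.69p$.

\section{Bound on the remainder}\label{app:rem}

We show that each of the four terms of $E_k$ sums to at most $K\Delta/m$. Over $k\ge0$, the sums of $\Phi_k$, $\bar\Phi_k$ and $\Phi_k^*$ are at most $7\Delta$. Also $m\epsilon\le K/m$ and $\Delta\ge1/N$. This settles the first term.

The function $\ell=w(2\lambda-\lambda^2/\alpha)$ vanishes at $0$ and $T$, so its extension by zero is Lipschitz. Therefore
\[
\sum_{k=1}^N\ell_k(\Phi_k-\bar\Phi_k)=\sum_{k\ge1}\Big(\ell_k-\frac1m\sum_{j=0}^{m-1}\ell_{k-j}\Big)\Phi_k\le Km\epsilon\Delta .
\]
Since $w$ is Lipschitz and $w_0=0$, summation by parts and~\eqref{eq:end} give
\[
\sum_{k=1}^Nw_k(\psi_{k+1}-\psi_k)\le K\Phi^*_{N+1}+K\epsilon\Delta\le K\Delta/m .
\]
Finally let $X_k=w_k\xi_k=\frac\epsilon2A_k'x_k-w_k\lambda_kd_k$, and $X_0=0$. Then $\|X_N\|\le K\epsilon$ because $\lambda_N=0$. The functions $A'$ and $w\lambda$ are Lipschitz and vanish at $0$, so
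\[
\|X_k-X_{k-1}\|^2\le K\Big(\epsilon^4+\epsilon^2\bar\Phi_k+\frac{\Phi_{k-1}+\Phi_{k+m-1}}{m^2}\Big).
\]
These numbers sum to at most $K\Delta/m^2$, while $\sum\|\zeta_k\|^2\le K\Delta$. Summation by parts, the Cauchy--Schwarz inequality and~\eqref{eq:end} give
\[
\sum_{k=1}^N\ve{\zeta_{k+1}-\zeta_k}{X_k}\le K\epsilon\sqrt{\Delta/m}+K\Delta/m\le K\Delta/m .
\]

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first construct a slow trajectory of a rotated gradient flow, and then a function on which BCD follows that flow. The rotation comes from the frequency $2\pi/p$, as in the quadratic example of~\cite{sunye}. Here the plane of rotation moves with the iterate. Apart from~\eqref{eq:const}, \eqref{eq:C}, $t_0$ and $A_*$, the notation is local to this appendix. Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.

\begin{lemma}\label{lem:flow}
For arbitrary $\alpha,b,\eta>0$ there exist a dimension $d$ and
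\begin{itemize}
\item a strongly convex $F:\R^d\to\R$ with Lipschitz gradient and minimizer $0$,
\item a smooth map $E:\R^d\to\R^{d\times2}$ with $E^\top E=I$, constant outside a compact set,
\item a $C^1$ curve $z:[0,S]\to\R^d$ with $\dot z$ in the range of $E(z)$,
\end{itemize}
such that
\begin{equation}\label{eq:flow}
\big(\alpha I+bE(z)JE(z)^\top\big)\dot z=-\nabla F(z),
\end{equation}
the set $\{F\le F(z(0))\}$ lies in the ball of radius $1+\eta$ about $0$, and
\[
S\,\big(F(z(S))-F(0)\big)\ge C(\alpha,b)-\eta .
\]
\end{lemma}

\begin{proof}
\emph{The curve.} Let $\kappa=\omega/b$ and define $\varphi_1$ by $\tanh\kappa\varphi_1=c$. Fix a large $\Lambda$. For $\varphi\in[-\Lambda,\varphi_1]$ write $\varphi_+=\max\{\varphi,0\}$, $\ch=\cosh\kappa\varphi_+$ and $\sh=\sinh\kappa\varphi_+$. Define
\[
H=e^{-\gamma\varphi}\ch,\qquad r=\frac{e^{-\gamma\varphi_+}}{\ch-c\,\sh},\qquad
t=\begin{cases}t_0e^{\gamma\varphi},&\varphi\le0,\\[2pt] t_0+\dfrac{b\,\sh}{\kappa(\ch-c\,\sh)},&\varphi\ge0.\end{cases}
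\]
Primes denote derivatives in $\varphi$, and dots denote derivatives in $t$. We have
\[
\alpha H+bH'=\omega e^{-\gamma\varphi}\sh,\qquad bH-\alpha H'=\frac{\omega^2}be^{-\gamma\varphi}(\ch-c\,\sh),\qquad r'=-\frac{b\,e^{-\gamma\varphi}\sh}{\omega(\ch-c\,\sh)^2}.
\]
Also $t'=be^{\gamma\varphi}$ for $\varphi\le0$, and $t'=b/(\ch-c\,\sh)^2$ for $\varphi\ge0$. It follows that $0<r\le1$ and
\begin{equation}\label{eq:polar}
(\alpha I+bJ)\begin{pmatrix}\dot r\\r\dot\varphi\end{pmatrix}=-\begin{pmatrix}H\\H'\end{pmatrix}.
\end{equation}
At $\varphi_1$ we find $t=T$ and $rH=A_*/(1-c^2)=C(\alpha,b)/T$.

For a large integer $n$ let $d=2^n$ and
\[
v(\varphi)=\big(\cos(\varphi/\sqrt n),\ \sin(\varphi/\sqrt n)\big)^{\otimes n},\qquad z=rv,\qquad G=Hv+H'v' .
\]
Then $\ve{v(\varphi)}{v(\varphi+s)}=\cos^n(s/\sqrt n)$, so $v$ and $v'$ are orthonormal. Along the curve, $\tan(\varphi/\sqrt n)$ is a ratio of two coordinates of $z$. Using a cutoff, we get a smooth compactly supported function $\hat\varphi$ on $\R^d$ with $\hat\varphi(z(\varphi))=\varphi$. Put $E=[v(\hat\varphi),v'(\hat\varphi)]$. By~\eqref{eq:polar}, equation~\eqref{eq:flow} holds as soon as $\nabla F=G$ on the curve.

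\emph{The function.} Prescribe the value $rH=\ve Gz$ and the gradient $G$ on the curve. Let $\varphi$ and $\varphi+s$ lie in the parameter interval, and let $\beta=H'(\varphi)/H(\varphi)$. We use $\cos x\le e^{-x^2/2}$ for $|x|<\pi/2$, together with $1+x\le e^x$ and $\sqrt n\tan(s/\sqrt n)=s+O(|s|^3/n)$. For large $n$, uniformly in $\varphi$ and $s$,
\begin{align*}
\ve{G(\varphi)}{v(\varphi+s)}&=H(\varphi)\cos^n(s/\sqrt n)\big(1+\beta\sqrt n\tan(s/\sqrt n)\big)\\
&\le H(\varphi)e^{\beta s-s^2/4}\le e^{-s^2/4}H(\varphi+s).
\end{align*}
The last step holds because $\ln H$ is convex. So the convexity gap between two points of the curve,
\[
r(\varphi+s)\big[H(\varphi+s)-\ve{G(\varphi)}{v(\varphi+s)}\big],
\]
is at least a positive constant times $s^2$.

At the origin prescribe the gradient $0$ and a small value $\eta_0\in(0,\min rH)$. The two gaps between the origin and a point of the curve are $\eta_0$ and $rH-\eta_0$. Both $z$ and $G$ are Lipschitz in $\varphi$. Hence every gap is at least a fixed positive multiple of the squared distance between the points plus the squared distance between the gradients.

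For small $\mu>0$ we may therefore subtract $\frac\mu2\|z\|^2$ from the data, apply Lemma~\ref{lem:ext}, and add $\frac\mu2\|z\|^2$ back. Then add a large multiple of $(\|z\|-1)_+^2$. This changes nothing on the unit ball, and it confines the level set as required.

Finally, shift time so that the curve starts at $0$. Then
\[
S\big(F(z(S))-F(0)\big)=(T-t_0e^{-\gamma\Lambda})\big(C(\alpha,b)/T-\eta_0\big),
\]
which is at least $C(\alpha,b)-\eta$ for large $\Lambda$ and small $\eta_0$.
\end{proof}

\paragraph{The coupling between the blocks.}
Let $\alpha,b$ be as in Theorem~\ref{thm:lower}, and fix $\eta\in(0,1/2)$. Apply Lemma~\ref{lem:flow} with the parameters
\[
\alpha_\eta=\alpha+\eta\,\frac{p+1}{2p},\qquad b_\eta=(1-2\eta)b .
\]
Take $p$ blocks of dimension $d$, and let $Q=p^{-1/2}(I,\dots,I)^\top$. Decompose $x=Qz+y$, where $z=Q^\top x$. Let $\Omega=\exp(-2\pi J/p)$ and define
\[
\mathbf B(z)=\sum_{i=1}^p\Omega^iE(z)^\top\mathbf U_i^\top,\qquad
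\mathbf A(z)=\eta(I-QQ^\top)+(1-2\eta)\mathbf B(z)^\top\mathbf B(z).
\]
Since $\sum_i\Omega^i=0$, we have $\mathbf BQ=0$ and $\mathbf AQ=0$. Let $\mathbf T(z)$ be $\operatorname{diag}(I/h_i)$ plus the strictly lower block triangular part of $\mathbf A(z)$. The identity
\[
\frac1p\sum_{j<i}\Omega^{j-i}=(\Omega-I)^{-1}=-\tfrac12I+bJ
\]
gives
\[
\mathbf M(z):=Q^\top\mathbf T(z)Q=\alpha_\eta I+b_\eta EJE^\top+\frac{1-2\eta}2(I-EE^\top).
\]
This matrix has positive definite symmetric part. The curve of Lemma~\ref{lem:flow} solves
\begin{equation}\label{eq:ode}
\dot z=-\mathbf M(z)^{-1}\nabla F(z).
\end{equation}

\paragraph{The objective.}
Let $U>0$ be a constant, fixed below. Choose a smooth compactly supported function $\chi$ with values in $[0,1]$, equal to $1$ for $\|u\|\le U$, such that
\[
\|u\|\,\|\nabla\chi(u)\|+\|u\|^2\|\nabla^2\chi(u)\|\le\frac\eta{4p}.
\]
A fixed smooth step function of $\varsigma\ln(\|u\|/U)$, with $\varsigma>0$ small, has these properties. With $\epsilon=S/N$, put
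\[
f(x)=\epsilon F(z)+\frac\eta2\|y\|^2+\frac{1-2\eta}2\,\chi(y/\epsilon)\,\|\mathbf B(z)y\|^2 .
\]
Below, $O(\cdot)$ refers to $N\to\infty$ with all other choices fixed.

The last term of $f$ has the form $\epsilon^2\Psi(z,y/\epsilon)$, where $\Psi$ has bounded derivatives. Its $zz$-Hessian is $O(\epsilon^2)$ and its $zy$-Hessian is $O(\epsilon)$. Since $\|\mathbf B\|^2\le p$, its $yy$-Hessian is within $\eta/2$ of $(1-2\eta)\chi\mathbf B^\top\mathbf B$. The term $\epsilon F$ supplies curvature at least $\epsilon\mu$ in $z$, and the total curvature in $y$ is at least $\eta/2$. So $f$ is convex for large $N$. Its block Lipschitz constants are at most
\[
(1-2\eta)+\eta+\eta/2+O(\epsilon)\le1 .
\]

The unique minimizer of $f$ is $0$. Start at $x_0=Qz(0)$. On the level set of $x_0$ we have $\|z\|\le1+\eta$ and $\|y\|^2=O(\epsilon)$. Thus
\begin{equation}\label{eq:Rlow}
R^2\le(1+\eta)^2+O(\epsilon).
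\end{equation}
All iterates stay in this level set, because $h_i<2$.

\paragraph{The iterates.}
Write $x_k=Qz_k+y_k$. If $\|y\|\le U\epsilon$ throughout cycle $k$, then its steps are $O(\epsilon)$ and
\begin{equation}\label{eq:sweep}
\mathbf T(z_k)(x_{k+1}-x_k)=-\mathbf A(z_k)y_k-\epsilon Q\nabla F(z_k)+O(\epsilon^2).
\end{equation}
We show that this is always the case. Put $|x|_z^2=x^\top\mathbf A(z)x$, which is uniformly equivalent to $\|y\|^2$. For $s=-\mathbf T^{-1}\mathbf Ax$,
\[
|x+s|_z^2=|x|_z^2-s^\top(\mathbf T+\mathbf T^\top-\mathbf A)s .
\]
The last matrix is block diagonal, with blocks at least $(2/h_i-1)I$. Hence $|x+s|_z\le\varrho|x|_z$ for some $\varrho<1$ independent of $z$. So~\eqref{eq:sweep} implies
\[
|y_{k+1}|_{z_{k+1}}\le\varrho\,|y_k|_{z_k}+K_0\epsilon+O(\epsilon^2),
\]
where $\varrho$ and $K_0$ do not depend on $U$.

By Lemma~\ref{lem:points}, $\|\nabla f(x)\|\le p\|y\|+\epsilon\|\nabla F(z)\|$. Therefore the bound $|y_k|_{z_k}\le2K_0\epsilon/(1-\varrho)$ implies $\|y\|\le K_1\epsilon$ throughout cycle $k$, with $K_1$ independent of $U$. Fix $U=K_1$. For large $N$, induction from $y_0=0$ now gives this bound, and hence~\eqref{eq:sweep}, for every $k$.

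Multiply~\eqref{eq:sweep} by $\mathbf M(z_k)^{-1}Q^\top$, and set
\[
\tilde z_k=z_k+\mathbf M(z_k)^{-1}Q^\top\mathbf T(z_k)y_k=z_k+O(\epsilon).
\]
We obtain
\[
\tilde z_{k+1}=\tilde z_k-\epsilon\,\mathbf M(\tilde z_k)^{-1}\nabla F(\tilde z_k)+O(\epsilon^2).
\]
This is Euler's scheme for~\eqref{eq:ode}, whose right side is Lipschitz on bounded sets. The discrete Gronwall inequality gives $z_N\to z(S)$. Hence
\[
\liminf_{N\to\infty}N\big(f(x_N)-f_*\big)\ge S\big(F(z(S))-F(0)\big)\ge C(\alpha_\eta,b_\eta)-\eta .
\]
Divide by~\eqref{eq:Rlow} and let $\eta\to0$. This proves the lower bound. The statement about the limit follows from it and Theorem~\ref{thm:upper}. \qed

\end{document}
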